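# Do non-negative amplitudes make a quantum state easy to represent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signs and phases are often regarded as the main obstacle to representing a gapped ground state with a neural network. We show that removing them is not enough in two dimensions. We construct states on the square lattice, with a large but constant local dimension, whose amplitudes are all non-negative. Each is the unique gapped ground state of a Hamiltonian with exponentially decaying interactions and lies in the trivial phase. Yet the conditional mutual information of its measurement distribution, between a bulk region and the boundary of the lattice, does not decay with distance. If learning parity with noise is hard for polynomial-size circuits, every polynomial-size network for the computational-basis amplitudes has negligible fidelity with these states. Our Hamiltonians are not themselves sign-free. In contrast, we prove that the unique ground state of a frustration-free, sign-free local Hamiltonian with an inverse-polynomial gap always has a polynomial-size neural representation.

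## I. Introduction

A neural quantum state is a classical network that takes a string $x$ and returns the amplitude $\psi(x)$ of a many-body state [1]. Yang, Soleimanifar, Bergamaschi and Preskill [2] gave a physical criterion for such a representation to be efficient. They considered the conditional mutual information (CMI) $I(\mathsf A:\mathsf C|\mathsf B)$ of the measurement distribution $p(x)=|\psi(x)|^2$. If it decays exponentially in $\mathrm{dist}(\mathsf A,\mathsf C)$ for suitable regions, then a shallow network of quasi-polynomial size computes $p$. They proposed non-negativity of the amplitudes, in the absence of topological order, as one source of this decay.

There is substantial evidence for that proposal. Hastings [3] proved that a non-negative state on a chain with zero correlation length is close to the square root of a local Gibbs distribution. He conjectured the same in higher dimensions. Lin, Ye, Zou, Sang and Hsieh [4] proved that in a non-negative stabilizer state, the entanglement induced between two regions by measuring the rest is at most their mutual information. They proposed that, for non-negative states in general, it decays at least as fast as ordinary correlations. Numerical work on positive tensor networks [2] and on the training of neural states [5, 6] points the same way.

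One may therefore expect a non-negative gapped ground state in the trivial phase to have short-range conditional correlations and a small neural representation. We show that the first expectation is false in two dimensions, and that the second is false under a standard cryptographic assumption. Our results concern one explicit family $|\psi_L\rangle$ on the $L\times L$ lattice, with a large constant number of qubits per site.

**Result 1.** The state $|\psi_L\rangle$ is a projected entangled pair state (PEPS) with non-negative tensors and constant bond dimension. It is the unique ground state of a gapped Hamiltonian with exponentially decaying interactions. A gapped path connects it to the output of a constant-depth circuit.

This is stated in Definition II.1 and Theorem II.2, and proved in Appendix C.

**Result 2.** Let $\mathsf A$ be any $a\times a$ square in the interior, $\mathsf C$ the boundary of the lattice, and $\mathsf B$ the rest. For large $L$, the measurement distribution of $|\psi_L\rangle$ has $I(\mathsf A:\mathsf C|\mathsf B)\ge a$, whatever the distance between $\mathsf A$ and $\mathsf C$.

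**Result 3.** Assume that learning parity with noise is hard for polynomial-size circuits at some constant noise rate. For the family built with that rate, no polynomial-size network for the computational-basis amplitudes reaches even inverse-polynomial fidelity with $|\psi_L\rangle$.

These are Theorems II.3 and II.5, proved in Appendix B. Result 3 concerns the existence of a network, so it holds for every architecture and training method. The picture changes when the Hamiltonian itself is sign-free and frustration-free.

**Result 4.** The unique ground state of a frustration-free, sign-free local Hamiltonian with an inverse-polynomial gap has a polynomial-size neural representation, on any interaction graph.

This is Theorem III.1, proved in Appendix D.

The scope of the counterexample should be kept in mind. Its Hamiltonian has exponential tails and is not sign-free, and its correlations decay exponentially rather than vanish. It therefore leaves open Hastings's conjecture at exactly zero correlation length. It also leaves open the question in [2] of whether gapped sign-free *Hamiltonians* always have short-range CMI. It does show that non-negativity, exponential clustering and an area law together cannot prove either statement.

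Long-range measurement-induced entanglement was known for states with signs, such as the outputs of random shallow circuits [7]. Gao and Duan [8] gave conditional lower bounds on neural representations of a two-dimensional state with complex phases. Unconditional bounds are known for restricted shallow architectures [9, 10], and long-range CMI has been linked to the hardness of *learning* a distribution [11]. We know of no earlier example of non-decaying CMI for a full tripartition, or of a lower bound against general networks, for a non-negative gapped ground state in the trivial phase.

## II. Non-negative states with long-range conditional correlations

### A. The construction

Long-range conditional correlations arise when measurements teleport information through the lattice. The only non-negative unitary matrices are permutations, and every permutation fixes the uniform superposition. On a chain, this common fixed vector survives the average over outcomes and produces ordinary long-range correlations. An obstruction of this kind appears in [3].

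We teleport along $2L$ crossing wires, and let each measurement outcome select a permutation that mixes two of them. The unwanted uniform component can then survive only on whole rectangles, with a weight exponentially small in their perimeter.

Fix a noise rate $\eta\in(0,1/2)$ and an integer $m\ge3$. Set

$$q=2^m,\qquad k=2m+1,\qquad b=1+2\sqrt{\eta(1-\eta)},\qquad \theta=b^k/q^2 .$$

Since $b<2$, we have $\theta=b(b/2)^{2m}\to0$ as $m\to\infty$. **Throughout, $m$ is a constant large enough that $\theta\le1/8$.**

Let $\Lambda=[L]^2$. Neighbouring sites are joined by *internal links*. We add $4L$ *dangling links* at the boundary, so that every site has four legs. *Cross $j$* is the union of row $j$ and column $j$, viewed as a tree rooted at $(j,j)$. Each internal link lies in exactly one cross, and each site lies in at most two.

The visible label $x_v$ of a site $v$ consists of:

- a matrix $M_v\in\mathbb F_q^{2\times4}$, with one column per leg, in which any two columns are linearly independent;
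- an $\mathbb F_2$-linear map $K_{v,j}:\mathbb F_2^k\to\mathbb F_q^2$ for each cross $j$ through $v$;
- a vector $t_v\in\mathbb F_q^2$;
- a vector $d_e\in\mathbb F_2^k$ for each internal link $e$ leaving $v$ rightwards or upwards.

Let $\mathcal X$ be the set of all label configurations. Each label is written on $O(m^2)$ qubits, including spare qubits in the state $|0\rangle$, so there are $n=\Theta(L^2)$ qubits in total. Strings outside $\mathcal X$ have amplitude zero.

There are also hidden variables. Each link carries $y_e\in\mathbb F_q$, with $y_e=0$ on dangling links. Each cross carries $s_j\in\mathbb F_2^k$. A site $v$ in cross $j$ sees the masked copy

$$u_{v,j}=s_j+\sum_{e\ \text{on the path in cross } j\text{ from }(j,j)\text{ to }v}d_e .$$

Writing $y_{\partial v}$ for the values on the four legs of $v$, we impose the equation

$$M_v\,y_{\partial v}+\sum_{j\ni v}K_{v,j}\,u_{v,j}=t_v. \tag{1}$$

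Let $\mathrm{Ber}$ denote the distribution of independent bits that equal $1$ with probability $\eta$.

**Definition II.1.** The state $|\psi_L\rangle$ is the unit vector with amplitudes

$$\psi_L(x)\ \propto\ \sum_{y,s}\sqrt{\mathrm{Ber}(s)}\;\mathbf 1[\text{(1) holds at every site}],\qquad x\in\mathcal X .$$

This is a PEPS with non-negative tensors and bond dimension $q2^k$. Each bond carries $y_e$ and one masked copy $u_{v,j}$.

Several ingredients have precedents. The matrices $M_v$ define perfect tensors [12], and domain-wall pictures are familiar from random tensor networks [13]. Chains of masked copies come from randomized encodings [14], and Gheorghiu [15] used them in a planar construction of pseudoentanglement. The Fourier analysis of superpositions over noisy linear systems follows Regev [16].

### B. Spectral gap

We say that $V$ has *strength $(J,\mu)$* if $V=\sum_{v\in\Lambda}\sum_{r\ge1}V_{v,r}$, where $V_{v,r}$ is Hermitian, acts within $\ell_\infty$-distance $r$ of $v$, and has norm at most $Je^{-\mu r}$.

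**Theorem II.2 (Gapped parent in the trivial phase).** *Fix $\eta$ and any $J,\mu>0$. For every sufficiently large constant $m$, and then all sufficiently large $L$, there are operators $H_0$ and $V$ with the following properties.*

1. *$H_0$ is a sum of commuting projectors of bounded range. Its unique ground state is prepared by a constant-depth circuit of gates between neighbouring sites.*
2. *$V$ has strength $(J,\mu)$.*
3. *For all $\nu\in[0,1]$, $H_0+\nu V$ has a unique ground state and a gap of at least $1/2$.*
4. *The ground state of $H_0+V$ is $|\psi_L\rangle$.*

The proof maps $|\psi_L\rangle$, by a constant-depth circuit, to a dilute gas of rectangles. The perturbation $V$ creates or erases a whole rectangle at once. Wavefunctions with perimeter-law weights were studied by Sahay, von Keyserlingk, Verresen and Zhang [17]. Manoj, Weinstein and Alicea [18] showed, for the deformed toric code, that such a wavefunction can have a gapped parent whose terms decay exponentially in their diameter. Our parent is of the same kind, and is related to the contour dynamics of [19].

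### C. Conditional correlations

All entropies are in bits.

**Theorem II.3 (The CMI does not decay).** *Let $L$ be sufficiently large. Let $\mathsf A,\mathsf B,\mathsf C$ be any partition of $\Lambda$ in which $\mathsf A$ is an $a\times a$ square and $\mathsf C$ contains all boundary sites. Then the measurement distribution of $|\psi_L\rangle$ satisfies*

$$I(\mathsf A:\mathsf C|\mathsf B)\ge a .$$

No site is traced out, and $\mathrm{dist}(\mathsf A,\mathsf C)$ can be of order $L$. The approximate conditional independence of [2] thus fails for every CMI length and every polynomial prefactor.

Two further consequences follow by taking $\mathsf A$ to be a central site, $\mathsf C$ the boundary, and $m$ as in Theorem II.2. First, $p$ is at a constant total variation distance from every Gibbs distribution with interaction range below $L/3$. Such a distribution has zero CMI for this partition, and the CMI is uniformly continuous when $\mathsf A$ has bounded size (Fact A.3).

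Second, the quantum mutual information of $\mathsf A$ and $\mathsf C$ is $e^{-\Omega(L)}$, by Facts A.2 and A.3. Yet measuring $\mathsf B$ creates on average at least one ebit between them, since this entanglement is at least the CMI by Holevo's bound. So the stabilizer inequality of [4] fails by an exponential factor for general non-negative states. Our region $\mathsf C$ is large, so this does not address the proposal of [4] for two small regions.

### D. Hardness of neural representation

We use the parity-check form of the decisional learning parity with noise (LPN) problem [20, 21], with secret length $L$ and only linearly many samples.

**Assumption II.4 (LPN at noise rate $\eta$).** For every constant $k\ge2$, let $G\in\mathbb F_2^{(k-1)L\times kL}$ and $\tau\in\mathbb F_2^{(k-1)L}$ be uniform, and let $s\sim\mathrm{Ber}$. Circuits of size $\mathrm{poly}(L)$ distinguish $(G,Gs)$ from $(G,\tau)$ with advantage at most $L^{-\omega(1)}$.

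We say that a nonzero vector $\phi$ has a *representation of size $S$* if a Boolean circuit with $S$ gates maps each $x$ to a floating-point number $f(x)$ with $|\phi(x)|\le f(x)\le2|\phi(x)|$. The vector need not be normalized, and its phases are arbitrary. This covers feedforward and recurrent networks, transformers and restricted Boltzmann machines, whenever they can be evaluated efficiently to this accuracy.

**Theorem II.5 (No efficient neural representation).** *Let $L\ge4$. Suppose $\phi$ has a representation of size $S$ and fidelity $F=|\langle\phi|\psi_L\rangle|^2/\|\phi\|^2$. Then a circuit of size $\mathrm{poly}(S,L)$ distinguishes the distributions in Assumption II.4, for $k=2m+1$, with advantage at least $F/8-2^{-L}$. In particular, under that assumption, $S=\mathrm{poly}(n)$ implies $F\le n^{-\omega(1)}$.*

The assumption also rules out efficiently computing $p$ to $\ell_1$ error $1/2$, the type of guarantee studied in [2]. The square root of the positive part of such an approximation would have fidelity at least $1/6$. Like the CMI, this hardness refers to the computational basis, which is the basis in which we have removed the signs.

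## III. Sign-free Hamiltonians

A Hermitian operator is *sign-free*, or stoquastic, if its off-diagonal entries are real and non-positive. For frustration-free sign-free Hamiltonians, Bravyi and Terhal [22] showed how to compute $\psi(y)/\psi(x)$ when $x$ and $y$ differ by one allowed move. They also constructed a random walk that converges to $p$.

This does not directly give $\psi(x)$, because one may not be able to find a path from $x$ to a reference string. We avoid the need for such a path. The logarithms of the ratios telescope along the walk, and the mean of the final term does not depend on the starting point once the walk has mixed.

**Theorem III.1 (Neural representation of frustration-free ground states).** *Fix $\ell$. Let $H=\sum_{i=1}^N h_i$ act on $n$ qubits, where each $h_i$ is sign-free, acts on at most $\ell$ qubits, and satisfies $0\le h_i\le1$. Suppose the kernel of $H$ is spanned by a unit vector $\psi\ge0$, and the next eigenvalue is $\Delta$. For every $\alpha\in(0,1)$, there is a feedforward ReLU network of size $\mathrm{poly}(n,N,1/\Delta,1/\alpha)$ whose output $\phi$ satisfies $\|\phi-\psi\|\le\alpha$.*

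No geometry and no decay of CMI is assumed. Unlike the networks of [2], these networks have polynomial depth.

Our counterexample lies outside the class of gapped sign-free Hamiltonians, even if frustration and long-range terms are allowed.

**Proposition III.2 (No gapped sign-free parent).** *Let $L\ge4$, and let $H'=\sum_i h_i$, where each $h_i$ is sign-free and acts on fewer than $L$ sites. If $|\psi_L\rangle$ is a ground state of $H'$, then the two lowest eigenvalues of $H'$, counted with multiplicity, differ by at most $2^{-L}\sum_i\|h_i\|$.*

The proof is in Appendix B.

## IV. Outlook

*Finite-range interactions.* The tails in Theorem II.2 are necessary for this particular state (Remark C.4). Is there a finite-range example, perhaps in higher dimensions?

*Frustrated sign-free Hamiltonians.* Theorem III.1 uses amplitude ratios that can be read off from single terms. Does its conclusion hold for all gapped sign-free Hamiltonians, and does their CMI decay?

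*Small local dimension.* We take $m$ large to make the gas of rectangles dilute. It would be interesting to know whether the same behaviour occurs in a natural non-negative spin-$1/2$ wavefunction.

## Appendix A: Preliminaries

**Fact A.1 (Stability of the gap, [23, Theorem 1]).** *For every $\mu>0$ there is $J_0>0$, independent of the local dimensions, with the following property. Let $H_0=\sum_v(1-|\omega_v\rangle\langle\omega_v|)$ on a sufficiently large square lattice, where the $\omega_v$ are unit vectors. If $V$ has strength $(J_0,\mu)$, then $H_0+V$ has a unique ground state and a gap of at least $1/2$.*

This is the case of a product reference state, for which the topological order conditions of [23] hold trivially. Open boundaries are covered by adding idle sites to form a torus.

**Fact A.2 (Exponential clustering, [24]).** *Consider a Hamiltonian on $\Lambda$ with constant strength parameters, a unique ground state and a constant gap. There is a constant $\xi$ such that, for operators $O,O'$ of norm one on regions at distance $r$,*

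$$|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\le\mathrm{poly}(L)\,e^{-r/\xi}.$$

**Fact A.3 (Continuity, [25]).** *If two classical or quantum states are at trace distance $\delta\le1/2$, the conditional entropies of a $D$-dimensional subsystem given another subsystem differ by $O(\delta\log(D/\delta))$.*

We write $\mathsf h$ for Shannon entropy. Two applications of Jensen's inequality give, for any joint distribution $P(w,s)$,

$$\mathsf h(s|w)\le\mathbb E_w\log\Big(\sum_s\sqrt{P(s|w)}\Big)^2\le\log\sum_w\Big(\sum_s\sqrt{P(w,s)}\Big)^2. \tag{A1}$$

## Appendix B: The measurement distribution

### 1. Eliminating the link variables

**Lemma B.1.** *For each choice of $M=(M_v)$, there is an $\mathbb F_q$-linear surjection $\sigma_M:(\mathbb F_q^2)^\Lambda\to\mathbb F_q^{2L}$ with the following properties.*

*(a) The system $M_vy_{\partial v}=t_v$, $v\in\Lambda$, has exactly one solution if $\sigma_M(t)=0$, and none otherwise.*

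*(b) The restriction of $\sigma_M$ to vectors supported on the union of any one row and any one column is onto.*

*(c) The restriction of $\sigma_M$ to vectors supported on an $a\times a$ square has rank $2a$.*

*Proof.* Call the left and lower legs of a site its inputs, and the other two its outputs. Any two columns of $M_v$ are independent, so the equation at $v$ defines an affine bijection from inputs to outputs. Set the left and lower dangling links to zero and evaluate the sites in order. Let $\sigma_M(t)$ be the resulting values on the $2L$ remaining dangling links. This gives (a). By (a), the kernel of $\sigma_M$ has dimension $2L(L-1)$, the number of internal links. Hence $\sigma_M$ is onto.

For (b), suppose a linear functional vanishes on the image of the restriction. Write its composition with $\sigma_M$ as $t\mapsto\sum_v\lambda_v\cdot t_v$. Then $\lambda_v=0$ on the given row and column. Also, $\sum_v\lambda_v\cdot M_vy_{\partial v}=0$ for all $y$. In characteristic two this means

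$$(M_v^{\mathsf T}\lambda_v)_e=(M_{v'}^{\mathsf T}\lambda_{v'})_e\qquad\text{for each internal link }e=vv'. \tag{B1}$$

If $\lambda$ vanishes at two neighbours of $v$, then $\lambda_v$ is orthogonal to two columns of $M_v$, so $\lambda_v=0$. Working outwards from the row and column gives $\lambda=0$. Since $\sigma_M$ is onto, the functional is zero.

For (c), let $t$ be supported on the square. The evaluation gives zero on all links entering the square. The values on the $2a$ links leaving it can be set freely by the choice of $t$, and they determine $\sigma_M(t)$ linearly. A site outside the square with a nonzero input has a nonzero output. So a nonzero value leaving the square propagates to a dangling link, and the rank is $2a$. ∎

Identify $\mathbb F_q^{2L}$ with $\mathbb F_2^{(k-1)L}$. Define a binary matrix $G=G(x)$ and a vector $\tau=\tau(x)$ by

$$Gs=\sigma_M\Big(\big(\textstyle\sum_jK_{v,j}s_j\big)_v\Big),\qquad \tau=\sigma_M\Big(\big(t_v+\textstyle\sum_jK_{v,j}(u_{v,j}+s_j)\big)_v\Big).$$

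Here $u_{v,j}+s_j$ depends only on $d$. By Lemma B.1(a), the equations (1) have one solution $y$ if $Gs=\tau$, and none otherwise. Therefore

$$\psi_L(x)=\mathcal N^{-1/2}\sum_s\sqrt{P(x,s)},\qquad P(x,s)=\frac{q^{2L}}{|\mathcal X|}\,\mathrm{Ber}(s)\,\mathbf 1[Gs=\tau], \tag{B2}$$

where $\mathcal N$ is a normalization constant. Put $P(x)=\sum_sP(x,s)$. Let $|+\rangle$ be the uniform superposition over $\mathcal X$. Call a set of sites *avoidable* if it is disjoint from some row and from some column.

**Lemma B.2.**

*(a) For fixed $(M,d)$, the map $(K,t)\mapsto(G,\tau)$ is $\mathbb F_2$-linear and onto. It remains onto if $t$ is required to vanish on an avoidable set.*

*(b) $P$ is a probability distribution, and its marginal on the labels of any avoidable set is uniform.*

*(c) The total variation distance between $p(x)=\psi_L(x)^2$ and $P(x)$ is at most $\theta^L$. Moreover, $\langle+|\psi_L\rangle\le\theta^{L/2}$.*

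*Proof.* Linearity is clear. Each column of $G$ is $\sigma_M$ applied to a vector supported on one cross, and these vectors can be chosen freely and independently through $K$. By Lemma B.1(b), every $G$ occurs. By the same lemma, every $\tau$ can then be reached by changing $t$ on one row and one column. This proves (a).

Now fix $s$ and all labels except $t$ on one row and one column. Exactly a fraction $q^{-2L}$ of the remaining choices satisfy $Gs=\tau$. This proves (b).

By (a), the pair $(G,\tau)$ is uniform when $x$ is uniform. For $s\ne s'$, the vectors $Gs+\tau$ and $Gs'+\tau$ are then independent and uniform. Since $\big(\sum_s\sqrt{\mathrm{Ber}(s)}\big)^2=b^{kL}$, we get

$$\mathcal N=1+(b^{kL}-1)\,q^{-2L}\le1+\theta^L. \tag{B3}$$

Equation (B2) gives $p(x)\ge P(x)/\mathcal N$, so the distance is at most $1-1/\mathcal N\le\theta^L$. Finally, $\mathcal N\ge1$ gives

$$\langle+|\psi_L\rangle\le|\mathcal X|^{-1/2}\sum_{x,s}\sqrt{P(x,s)}=b^{kL/2}q^{-L}=\theta^{L/2}.\qquad∎$$

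### 2. Conditional correlations

*Proof of Theorem II.3.* We first work with $P$. The set $\mathsf A\cup\mathsf B$ is avoidable. Hence $\mathsf h(x_{\mathsf A}|x_{\mathsf B})=\log|\mathcal X_{\mathsf A}|$, where $\mathcal X_{\mathsf A}$ is the set of labels on $\mathsf A$.

Let $x^-$ be $x$ with the vectors $t_{\mathsf A}=(t_v)_{v\in\mathsf A}$ erased. Given $x^-$ and $s$, Lemma B.1(c) confines $t_{\mathsf A}$ to an affine subspace of codimension $2a$ over $\mathbb F_q$. Using $\mathsf h(t_{\mathsf A}|x^-)\le\mathsf h(t_{\mathsf A}|x^-,s)+\mathsf h(s|x^-)$, we obtain

$$\mathsf h(x_{\mathsf A}|x_{\mathsf B},x_{\mathsf C})\le\log|\mathcal X_{\mathsf A}|-2ma+\mathsf h(s|x^-).$$

Let $W_M$ be the $2a$-dimensional image in Lemma B.1(c), and let $\tau^-$ be the value of $\tau$ at $t_{\mathsf A}=0$. With $\mathcal X^-$ denoting the range of $x^-$,

$$P(x^-,s)=\frac{q^{2L-2a}}{|\mathcal X^-|}\,\mathrm{Ber}(s)\,\mathbf 1[Gs+\tau^-\in W_M].$$

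For uniform $x^-$, Lemma B.2(a) shows that $(G,\tau^-)$ is uniform and independent of $M$. The calculation behind (B3), together with (A1), gives $\mathsf h(s|x^-)\le\log(1+q^{2a}\theta^L)$. So under $P$,

$$I(\mathsf A:\mathsf C|\mathsf B)\ge-\log\big(q^{-2a}+\theta^L\big)\ge3a-1\ge2a,$$

because both terms inside the logarithm are at most $8^{-a}$.

By Lemma B.2(c) and Fact A.3, replacing $P$ by $p$ changes the CMI by $O(L^2\theta^L)$. This is less than $1$ for large $L$. ∎

### 3. From a network to a distinguisher

*Proof of Theorem II.5.* Let $f$ be the output of the circuit and $\bar f=f/\|f\|$. Since $\psi_L\ge0$, we have $\langle\bar f|\psi_L\rangle\ge\sqrt F/2$. Define

$$D=\{x\in\mathcal X:\ \bar f(x)>\theta^{-L/4}|\mathcal X|^{-1/2}\}.$$

For $x\in\mathcal X$, membership in $D$ is a comparison of $f(x)$ with a constant. It is therefore decided by a circuit of size $\mathrm{poly}(S)$. Because $\|\bar f\|=1$, the set $D$ has uniform measure at most $\theta^{L/2}$.

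Apply Cauchy–Schwarz on $D$, and the overlap bound of Lemma B.2(c) on its complement:

$$\sqrt F/2\le\sqrt{p(D)}+\theta^{-L/4}\langle+|\psi_L\rangle\le\sqrt{p(D)}+\theta^{L/4}.$$

Thus $p(D)\ge F/8-\theta^{L/2}$. So $D$ distinguishes $P$ from the uniform distribution with advantage at least

$$F/8-3\theta^{L/2}\ge F/8-2^{-L}.$$

It remains to turn an LPN instance $(G,\tau)$ into a string $x$. Draw $(M,d)$ uniformly. Then draw $(K,t)$ uniformly from the preimage of $(G,\tau)$ under the linear surjection of Lemma B.2(a).

If $(G,\tau)$ is uniform, so is $x$. If $\tau=Gs$ with $s\sim\mathrm{Ber}$, then $(G,\tau)$ has density $q^{2L}\sum_s\mathrm{Ber}(s)\mathbf 1[Gs=\tau]$ relative to uniform. By (B2), $x$ then has distribution $P$.

A uniform preimage is a fixed linear right inverse applied to $(G,\tau)$, plus a uniform kernel vector. By averaging, we may fix $(M,d)$ and the kernel vector without reducing the advantage. The map $(G,\tau)\mapsto x$ is then affine over $\mathbb F_2$ and has a circuit of size $O(L^4)$. Composing it with the test for $D$ completes the proof. ∎

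### 4. Absence of a gapped sign-free parent

*Proof of Proposition III.2.* The support $X$ of $h_i$ has fewer than $L$ sites, so it is avoidable. Let $\varrho_X$ be the reduced state of $\psi_L$, and let $\omega=\sqrt{p_X}$.

Cauchy–Schwarz gives $\varrho_X(x,x')\le\omega(x)\omega(x')$, with equality on the diagonal. Since $h_i$ is sign-free, $\langle\omega|h_i|\omega\rangle\le\langle\psi_L|h_i|\psi_L\rangle$. By Lemma B.2, $\omega$ is within $\sqrt{2\theta^L}$ of the uniform superposition over the labels on $X$. Summing over $i$,

$$\langle+|H'|+\rangle-\langle\psi_L|H'|\psi_L\rangle\le2\sqrt2\,\theta^{L/2}\sum_i\|h_i\|.$$

If $\Delta'$ is the difference of the two lowest eigenvalues, the left side is at least $\Delta'(1-\theta^L)$. Hence $\Delta'\le4\theta^{L/2}\sum_i\|h_i\|\le2^{-L}\sum_i\|h_i\|$. ∎

## Appendix C: The gapped parent Hamiltonian

### 1. Reduction to a state on the links

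Give every link a label $\zeta_e$. It consists of $z_e\in\mathbb F_q$ and, for an internal link, also $\rho_e\in\mathbb F_2^k$. A link is *null* if $z_e=0$. A site is *dead* if all four of its legs are null.

For $v$ in cross $j$, let $\rho_{v,j}$ be the sum of $\rho_e$ over the links of cross $j$ at $v$. For $\delta\in\mathbb F_2^k$, define

$$g_{v,j}(\delta)=\begin{cases}\Big(\sum_{s\in\mathbb F_2^k}\sqrt{\mathrm{Ber}(s)}\,(-1)^{s\cdot\delta}\Big)^2,&v=(j,j),\\[1mm]2^k\,\mathbf 1[\delta=0],&\text{otherwise.}\end{cases}$$

The sum inside the square is positive, because $\eta<1/2$. Each $g_{v,j}$ has mean $1$ over $\delta$, by Parseval's identity in the first case. At a root, $g_{v,j}(0)=b^k$.

For $z\in\mathbb F_q^4$, let $\bar w(z)$ be the probability that $z$ lies in the row space of a uniformly random allowed matrix $M_v$. Any two coordinates determine exactly one vector of the row space. Hence

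$$\text{the sum of }\bar w\text{ over any two legs, with the other two fixed, is }1. \tag{C1}$$

Each row space contains $q-1$ nonzero vectors that vanish on a given leg, and $(q-1)(q-3)$ vectors with no zero entry. The distribution of $M_v$ is invariant under rescaling columns. With $\varepsilon=1/(q-1)$, it follows that

$$\bar w(z)=\begin{cases}(1-2\varepsilon)\,\varepsilon^2,&\text{no zero entry},\\ \varepsilon^2,&\text{one zero entry},\\ 0,&\text{two or three zero entries},\\ 1,&z=0.\end{cases} \tag{C2}$$

Define site weights and a unit vector on the links by

$$w_v(\zeta)=\begin{cases}\prod_{j\ni v}g_{v,j}(\rho_{v,j}),&v\text{ dead},\\ \bar w(z_{\partial v}),&\text{otherwise},\end{cases}\qquad\quad|\chi\rangle\propto\sum_\zeta\prod_v\sqrt{w_v(\zeta)}\;|\zeta\rangle .$$

We store each internal link at its left or lower endpoint, and each dangling link at its only endpoint.

**Lemma C.1.** *We have $|\psi_L\rangle=U(|\chi\rangle\otimes|0\rangle)$, where $|0\rangle$ is a state of ancillas and $U$ is a constant-depth circuit of on-site and nearest-neighbour gates. Conjugation by $U$ enlarges supports by distance at most $2$.*

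*Proof.* Fourier transform each $t_v$ to a variable $\lambda_v$, using the characters $(-1)^{\mathrm{Tr}(\lambda_v\cdot t_v)}$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. Likewise transform each $d_e$ to $\rho_e$. These are on-site unitaries.

Define $K^*\lambda\in\mathbb F_2^k$ by $(K^*\lambda)\cdot u=\mathrm{Tr}(\lambda\cdot Ku)$. Each cross is a tree, so $(s,d)\mapsto(u_{v,j})$ is a bijection. Its inverse is $s_j=u_{(j,j),j}$ and $d_{vv'}=u_{v,j}+u_{v',j}$. The transformed amplitude is therefore proportional to

$$\sum_{y,u}\sqrt{\mathrm{Ber}(s)}\;(-1)^{\sum_v\mathrm{Tr}(\lambda_v\cdot M_vy_{\partial v})+\sum_{v,j}u_{v,j}\cdot(K_{v,j}^*\lambda_v+\rho_{v,j})}.$$

The sum over $y$ enforces (B1). So there are link values $z_e$ with $M_v^{\mathsf T}\lambda_v=z_{\partial v}$ at every site. Up to a constant, the sum over $u_{v,j}$ gives $g_{v,j}(K_{v,j}^*\lambda_v+\rho_{v,j})^{1/2}$. The transformed state is thus proportional to $\sum_\zeta|\rho\rangle\otimes\bigotimes_v|\varphi_v(\zeta)\rangle$, where

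$$|\varphi_v(\zeta)\rangle=c_v\sum_{M_v,K_v,\lambda:\ M_v^{\mathsf T}\lambda=z_{\partial v}}\ \prod_{j\ni v}g_{v,j}(K_{v,j}^*\lambda+\rho_{v,j})^{1/2}\,|M_v,K_v,\lambda\rangle .$$

Here $c_v^{-2}$ is the number of choices of $(M_v,K_v)$.

We claim that $\|\varphi_v(\zeta)\|^2=w_v(\zeta)$. If $v$ is dead, then $\lambda=0$ and the claim is immediate. Otherwise $\lambda\ne0$, so the vectors $K_{v,j}^*\lambda$ are independent and uniform as $K_v$ varies. Each $g_{v,j}$ then averages to $1$, which leaves $\bar w(z_{\partial v})$.

For fixed $\rho$, vectors $\varphi_v$ with different $z_{\partial v}$ have disjoint supports. We can therefore pass from $\chi$ to $\psi_L$ in four steps:

1. Copy the label of each internal link to its other endpoint.
2. At each site, apply a unitary controlled by the local copies of $\rho$ that sends $|z_{\partial v}\rangle$ to $|\varphi_v\rangle/\|\varphi_v\|$ whenever $w_v>0$. Both vectors are padded with ancillas.
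3. Erase the copies of $\rho$.
4. Invert the Fourier transforms.

Only steps 1 and 3 couple different sites, and each consists of commuting nearest-neighbour gates. ∎

### 2. A gas of rectangles

Two links are *adjacent* if they share a site. A *cluster* is a connected component of the null links. Call a set of links *admissible* if it is a single link, or the set of all links touching a rectangle $R$ of sites. Its *size* $r$ is $1$ in the first case and the longer side of $R$ in the second.

**Lemma C.2.** *If every site has zero, one or four null legs, then every cluster is admissible. In particular, this holds on the support of $\chi$.*

*Proof.* A site shared by two null links is dead. A cluster with more than one link therefore consists of all links touching a connected set $D$ of dead sites. Any site with two neighbours in $D$ also belongs to $D$.

Let $R$ be a maximal rectangle in $D$. If $D\ne R$, some site of $D$ is adjacent to a side of $R$. The two-neighbour rule then fills the whole line along that side, contradicting maximality. The last sentence of the lemma follows from (C2). ∎

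This is the usual rectangle argument of bootstrap percolation.

Let $Z_e$ project onto $z_e=0$. For a connected set of links $\gamma$, let $\partial\gamma$ be the set of links outside $\gamma$ that are adjacent to it. Define

$$Q_\gamma=\prod_{e\in\partial\gamma}(1-Z_e),\qquad N_\gamma=Q_\gamma\prod_{e\in\gamma}Z_e .$$

Thus $N_\gamma$ projects onto the event that $\gamma$ is a cluster.

**Lemma C.3.** *Let $\kappa=\max(2/q,\theta)$. For each admissible $\gamma$ of size $r$, there is a projector $\Pi_\gamma$ on the links $\gamma\cup\partial\gamma$ such that*

$$\Pi_\gamma\chi=Q_\gamma\chi,\qquad\|N_\gamma\Pi_\gamma\|^2\le\kappa^{r}.$$

*Proof.* Suppose no link of $\partial\gamma$ is null. A site with a leg in $\partial\gamma$ is then not dead, so its weight depends only on which of its legs are null. Hence the product of $\sqrt{w_v}$ over the sites touching $\gamma$ depends only on the labels in $\gamma$. Normalizing this product defines a unit vector $\chi_\gamma$ on $\gamma$.

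No other weight involves $\gamma$, so $Q_\gamma\chi$ has $\chi_\gamma$ as a tensor factor. Set

$$\Pi_\gamma=|\chi_\gamma\rangle\langle\chi_\gamma|\otimes Q_\gamma .$$

Then $\Pi_\gamma\chi=Q_\gamma\chi$. Also, $\|N_\gamma\Pi_\gamma\|^2$ is the probability under $\chi_\gamma^2$ that every link of $\gamma$ is null. We now bound this probability.

*Averaging over $\rho$.* Fix values $z$ on $\gamma$ with $\bar w(z_{\partial v})>0$ at every site touching $\gamma$. Average the weights of the dead sites over $\rho$. Different crosses use disjoint variables, so we treat each separately.

For any proper subset of the sites of a cross, the sums $\rho_{v,j}$ are independent and uniform. Indeed, the corresponding rows of the incidence matrix of a tree are linearly independent. A cross that is not entirely dead therefore contributes a factor $1$.

If some cross is entirely dead, the two-neighbour rule makes all of $\Lambda$ dead. In that case the non-root weights force $\rho=0$, and each cross contributes $b^k$. So the averaged weight is $\prod_v\bar w(z_{\partial v})$, with an extra factor $b^{kL}$ when all of $\Lambda$ is dead.

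*Rectangles.* Let $\gamma$ come from an $a\times a'$ rectangle $R$. At most $2(a+a')$ sites outside $R$ touch $\gamma$, and each does so by a single leg. After division by $\varepsilon^2$, such a site has weight $1$ if that leg is null and $1-2\varepsilon$ otherwise.

Sum over the outputs of the sites of $R$ in reverse order, using (C1). The $a+a'$ links entering $R$ remain free, so

$$\sum_{z\text{ on }\gamma}\ \prod_{v\in R}\bar w(z_{\partial v})=q^{a+a'}.$$

The total weight is thus at least $\big(q(1-2\varepsilon)^2\big)^{a+a'}\ge(q/2)^{a+a'}$, since $q\ge8$. If $R\ne\Lambda$, the all-null assignment has weight $1$, so its probability is at most $(2/q)^{a+a'}$. If $R=\Lambda$, there are no outside sites, and the probability is at most $b^{kL}/q^{2L}=\theta^L$.

*Single links.* With the same normalization, the null value has weight $1$, and each other value has weight at least $(1-2\varepsilon)^2\ge1/2$. The probability is at most $2/q$. ∎

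### 3. Proof of Theorem II.2

Set $\Pi_\gamma=0$ for inadmissible $\gamma$. Let $|\Omega_e\rangle$ be the uniform superposition over the non-null labels of $e$. Summing over all nonempty connected sets of links $\gamma$, define

$$H_{\rm link}=\sum_e\big(1-Z_e-|\Omega_e\rangle\langle\Omega_e|\big)+\sum_\gamma|\gamma|\,(1-\Pi_\gamma)N_\gamma(1-\Pi_\gamma).$$

Every summand is positive semidefinite, and every summand annihilates $\chi$:

- With all other labels fixed, the amplitude of $\chi$ is constant over the non-null labels of $e$. This handles the first sum.
- For admissible $\gamma$, Lemma C.3 gives $N_\gamma(1-\Pi_\gamma)\chi=N_\gamma(1-Q_\gamma)\chi=0$.
- For inadmissible $\gamma$, Lemma C.2 gives $N_\gamma\chi=0$.

Thus $\chi$ is a ground state of $H_{\rm link}$.

In any basis configuration, each null link lies in exactly one cluster. Hence $\sum_\gamma|\gamma|N_\gamma=\sum_eZ_e$ as operators, and

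$$H_{\rm link}=\sum_e\big(1-|\Omega_e\rangle\langle\Omega_e|\big)+V',\qquad V'=\sum_{\gamma\ \text{admissible}}|\gamma|\,\big(\Pi_\gamma N_\gamma\Pi_\gamma-\Pi_\gamma N_\gamma-N_\gamma\Pi_\gamma\big).$$

The terms of large support and large norm have combined into single-link terms.

Anchor a rectangle at its lower left site, and a single link at the site that stores it. At most $2r+3$ admissible sets of size $r$ share an anchor. Each has $|\gamma|\le4r^2$, and its term acts within distance $r+2$ of the anchor. By Lemma C.3, the terms with a given anchor and size have total norm at most

$$3\cdot4r^2(2r+3)\,\kappa^{r/2}\le60\,r^3\kappa^{r/2}.$$

Now $\kappa\to0$ as $m\to\infty$. So for any prescribed $(J',\mu')$ and all large $m$, both $V'$ and $UV'U^\dagger$ have strength $(J',\mu')$, uniformly in $L$.

Let $H_0'$ be $\sum_e(1-|\Omega_e\rangle\langle\Omega_e|)$ plus one projector $1-|0\rangle\langle0|$ on the ancilla register of each site. A site holds at most five registers. Spreading them over a $3\times3$ block of a finer lattice puts $H_0'$ in the form required by Fact A.1, and rescales distances by a constant.

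The threshold in Fact A.1 does not depend on $m$. Thus, for large $m$ and then large $L$, the Hamiltonian $H_0'+\nu V'$ has a unique ground state and a gap of at least $1/2$ for all $\nu\in[0,1]$. At $\nu=1$ this ground state is $\chi\otimes|0\rangle$.

Take $H_0=UH_0'U^\dagger$ and $V=UV'U^\dagger$. All four claims now follow from Lemma C.1. ∎

**Remark C.4.** For large $L$, $|\psi_L\rangle$ is not the unique ground state of any Hamiltonian of bounded range. The configuration with every link null has nonzero weight in $\chi$. No other null pattern in the support agrees with it outside a bounded window, because a dead row and a dead column force all sites to be dead. After conjugation by $U$, a bounded-range Hamiltonian therefore has no matrix element between the all-null component of $\chi\otimes|0\rangle$ and the rest. If $\chi\otimes|0\rangle$ is a ground state, then so is that component.

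## Appendix D: Frustration-free sign-free Hamiltonians

*Proof of Theorem III.1.* Boolean gates can be implemented by ReLU units. It therefore suffices to give a Boolean circuit with error $O(\alpha)+O(e^{-n/2})$. When $\alpha=O(e^{-n/2})$, a lookup table already has size $\mathrm{poly}(1/\alpha)$. We may assume $n\ge2$.

*Step 1: the walk of Bravyi and Terhal.* Let $E_i$ be the projector onto the kernel of $h_i$. It has non-negative entries, since $E_i=\lim_{\beta\to\infty}e^{-\beta h_i}$. An orthogonal projector with non-negative entries is a direct sum of a zero block and rank-one blocks with positive entries [22].

The matrix $W=\frac1N\sum_iE_i$ fixes $\psi$. On the orthogonal complement of $\psi$ it satisfies $0\le W\le1-\Delta/N$, because $h_i\le1-E_i$. For $T=\lceil8nN/\Delta\rceil$, we therefore have

$$\big\|W^T-|\psi\rangle\langle\psi|\big\|\le e^{-8n}. \tag{D1}$$

One step of the walk from $x$ is as follows. Choose $i$ uniformly, and abort if $E_i(x,x)=0$. Otherwise move to a string $y$ in the block of $x$ with probability $E_i(y,y)$, and record the increment $\frac12\ln\big(E_i(y,y)/E_i(x,x)\big)$.

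Let $Y$ be the sum of the increments over $T$ steps, with $Y=+\infty$ after an abort. Within a block, $E_i(x,y)=\sqrt{E_i(x,x)E_i(y,y)}$. Hence, for every starting string $x$,

$$\mathbb E\,e^{-Y}=\sum_yW^T(x,y)\le2^{n/2}\big(\psi(x)+e^{-8n}\big). \tag{D2}$$

Let $\bar Y$ be $Y$ clipped to $[-4n,4n]$. Let $c_\psi=-\sum_x\psi(x)^2\ln\psi(x)$, a number in $[0,n]$ that we build into the circuit. Call $x$ *heavy* if $\psi(x)\ge e^{-4n}$, and *light* otherwise.

*Step 2: heavy strings.* Since $E_i\psi=\psi$, the vector $\psi$ vanishes on the zero block of $E_i$, and is proportional to $y\mapsto\sqrt{E_i(y,y)}$ on each other block. A walk from a heavy $x$ thus stays in the support of $\psi$ and never aborts. Its increments telescope:

$$Y=\ln\psi(X_T)-\ln\psi(x),$$

where $X_T$ is the endpoint.

The law of $X_T$ is $W^T(x,y)\psi(y)/\psi(x)$. By (D1), it is within $e^{-4n}$ of $\psi^2$ in $\ell_1$ distance. Clipping changes $Y$ only when $X_T$ is light, and then by at most $|\ln\psi(X_T)|$. Also,

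$$\sum_{y\ \text{light}}\psi(y)^2|\ln\psi(y)|\le4n\,2^ne^{-8n}.$$

Therefore

$$\mathbb E\bar Y=-c_\psi-\ln\psi(x)+O(ne^{-4n}). \tag{D3}$$

*Step 3: light strings.* These include all strings outside the support of $\psi$. For a light $x$, equation (D2) gives $\mathbb E\,e^{-Y}\le2e^{-3.6n}$. By Markov's inequality, $\Pr[Y<2n]\le2e^{-1.6n}$. Hence

$$\mathbb E\bar Y\ge2n-12n\,e^{-1.6n}\ge n. \tag{D4}$$

*Step 4: the circuit.* Round the transition probabilities down to $\beta=O(n+\log T)$ bits, and abort with the leftover probability. Every remaining increment is at least $-\beta$. Increments can therefore be capped at $4n+T\beta$ without changing $\bar Y$, and then rounded to $\beta$ binary places. For a suitable $\beta$, these changes alter $\mathbb E\bar Y$ by $O(e^{-n})$.

Let $\widehat Y(x)$ be the average of $\bar Y$ over $O(n^3/\alpha^2)$ independent walks from $x$. By Hoeffding's inequality, it is within $\alpha$ of its mean except with probability less than $2^{-n}$. By a union bound, one setting of the random bits works for every $x$. Fix that setting, and output

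$$\phi(x)=\exp\big(-c_\psi-\widehat Y(x)\big)$$

to $O(n)$ binary places. The circuit has size $\mathrm{poly}(n,N,1/\Delta,1/\alpha)$.

By (D3), $\phi$ has relative error $O(\alpha+e^{-n})$ on heavy strings. By (D4), both $\phi$ and $\psi$ have squared norm $O(2^ne^{-2n})$ on light strings. Hence $\|\phi-\psi\|=O(\alpha)+O(e^{-n/2})$, and rescaling $\alpha$ completes the proof. ∎
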